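# Assortment Optimization After Edge Removal in the Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model fitted to basket data can link almost every pair of the $n$ products, so edges are removed before the assortment is optimized. We ask what this costs in profit and how many edges must stay. Because of phase transitions, the profits of individual assortments can hinge on each of $\Omega(n^2)$ edges. We show that the optimal profit behaves differently. Its logarithm is Lipschitz in the parameters, with a constant $\chi$ given by the mean cluster size of a percolation on the complementarity edges alone. Optimizing a pruned model directly can still lose almost half of the profit, however light the removed edges are, but a small surcharge on margins repairs this. Our main result determines how many edges are needed to preserve optimal profits within $\varepsilon n$. When $\chi$ and the marginal utilities are bounded above, the answer is the largest size of a Ruzsa–Szemerédi graph with induced matchings of size $\varepsilon n$, up to a constant factor and a polynomial change in $\varepsilon$. Thus $o(n^2)$ edges always suffice, and $n^{1+\Omega(1/\log\log n)}$ are sometimes necessary. Without the bound on $\chi$, $\Omega(n^2)$ edges can be necessary. For bounded $\chi$, we also obtain a polynomial-time approximation scheme on planar networks.

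*Keywords:* assortment optimization; Ising model; sparsification; Ruzsa–Szemerédi graphs

## 1 Introduction

A retailer who models whole baskets has to keep track of how each product affects the demand for every other. Vasilyev, Maier and Seifert (2025) do this with the binary Ising model, in which positive edges represent complementarity and negative edges represent substitution. On their bakery data the fitted graph is almost complete, and they reduce it from 1225 edges to 137 by regularization. On six datasets they also delete the lightest edges to make the assortment problem smaller. They evaluate these reductions by likelihood and by the number of isolated nodes created.

In this paper, we ask what edge removal does to profit, and how many edges the assortment problem needs. There is reason to expect a discouraging answer. An Ising model can have two competing phases, and a tiny change of parameters can then move the demand for a constant fraction of all products. This happens even when every edge is negative. The usual perturbation bounds avoid the difficulty by assuming that all interactions are weak.

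Our starting point is that the retailer can undo a change of phase caused by substitution. Conditioning on a purchase only makes the substitutes of that product less attractive, and lower attractiveness can be reproduced by withdrawing products at random. This leads to a comparison between the optimal profits of any two Ising models (Theorem 1). It involves one quantity, $\chi$, which measures how far complementarity spreads. Substitution may be arbitrarily strong and dense.

Close optimal profits do not make optimal assortments interchangeable. We give a model in which removing arbitrarily light edges makes the retailer lose at least 49% of the profit (Proposition 1). The remedy is to lower each product's attractiveness slightly, in proportion to its margin, before optimizing. The resulting assortment is nearly optimal for all nearby models at once (Theorem 2).

We then allow edges of any weight to be removed and the remaining ones to be reweighted. The number of edges that must be kept is governed from above and below by the extremal function for graphs made of large induced matchings (Theorems 3 and 4). The saving disappears if complementarity spreads too far, or if the profit of every assortment has to be preserved (Proposition 3).

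Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats the removal of light edges and gives the planar approximation scheme. Section 5 determines the number of edges required, and Section 6 concludes. All proofs are in the appendices.

## 2 Literature Review

The closest work is that of Vasilyev et al. (2025). They show that the assortment problem separates over connected components and that all products should be offered when no edge is negative. For general networks they propose heuristics. Tulabandhula et al. (2023), Chen et al. (2022) and Jasin et al. (2024) give algorithms for related logit models with restricted baskets or restricted interactions. He et al. (2026) give exact formulations when the admissible bundles are listed explicitly, and find empirically that sparse lists perform well. Robustness to model error has been studied for single-purchase choice by Rusmevichientong and Topaloglu (2012) and Lu et al. (2026). We know of no earlier guarantee on the profit lost by sparsifying an Ising choice model.

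Graph sparsification in the tradition of Benczúr and Karger (1996) preserves the energy of every configuration up to a relative error. Basu et al. (2026) extend this program to Hamiltonians. Such a guarantee is unavailable for sums of terms $x_ix_j$ in binary variables (Filtser and Krauthgamer, 2017). Feng et al. (2026) sparsify zero-field ferromagnets for sampling, a setting with no negative edges.

Our bounds involve the graphs of Ruzsa and Szemerédi (1978). Goel et al. (2012) showed that these graphs govern the size of *matching covers*, which are subgraphs that approximately preserve matchings between all pairs of vertex sets. Assadi et al. (2023) extended this to non-bipartite graphs and constructed subquadratic covers in polynomial time. Our Lemma 3 is a version of the argument of Goel et al., included for completeness. What is new is the reduction from optimal profits in a weighted Ising model to such covers.

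We borrow several other tools. The proof of Theorem 1 combines the random-cluster expansion (Fortuin and Kasteleyn, 1972; Edwards and Sokal, 1988) with the resampling step of field dynamics (Chen et al., 2021). The repeated removal of sparse certificates follows Nagamochi and Ibaraki (1992). The planar scheme uses the layering of Baker (1994) and a standard trimming of dynamic programming tables (see Mauá et al., 2012). Goldberg et al. (2015) approximate the log-partition function of planar two-state systems, and show that approximating the partition function itself can be hard there.

## 3 Model Formulation

### 3.1 Choice Model and Optimal Profit

Let $\mathcal N=\{1,\dots,n\}$. A model is a symmetric $n\times n$ matrix $\theta$, and its graph $G(\theta)$ joins $i\ne j$ when $\theta_{ij}\neq0$. A customer offered $S\subseteq\mathcal N$ buys the basket $X\subseteq S$ with probability $p_\theta(X\mid S)=e^{U_\theta(X)-A_\theta(S)}$, where

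$$U_\theta(X)=\sum_{i\in X}\theta_{ii}+2\sum_{i<j,\ i,j\in X}\theta_{ij},\qquad A_\theta(S)=\log\sum_{X\subseteq S}e^{U_\theta(X)}.$$

Margins are normalized so that $r\in[0,1]^n$. We write $r(X)=\sum_{i\in X}r_i$, and similarly for other vectors. The profit of an assortment $S$ and the optimal profit of a portfolio $P\subseteq\mathcal N$ are

$$R_\theta(S)=\sum_{X\subseteq S}p_\theta(X\mid S)\,r(X),\qquad V_\theta(P)=\max_{S\subseteq P}R_\theta(S).$$

If no edge joins two disjoint portfolios, purchases from them are independent, so $V_\theta$ is additive over them. We measure the distance between models by the largest change at any one product:

$$\|\theta-\varphi\|=\max_i\Bigl(|\theta_{ii}-\varphi_{ii}|+2\sum_{j\ne i}|\theta_{ij}-\varphi_{ij}|\Bigr).$$

The *surcharged model* $\theta^{[t]}$ replaces each $\theta_{ii}$ by $\theta_{ii}-tr_i$. The surcharge is a computational device and is never charged to customers. The function $t\mapsto A_{\theta^{[t]}}(S)$ is convex, with derivative $-R_{\theta^{[t]}}(S)$. Hence, for $t\le t'$,

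$$(t'-t)\,R_{\theta^{[t']}}(S)\ \le\ A_{\theta^{[t]}}(S)-A_{\theta^{[t']}}(S)\ \le\ (t'-t)\,R_{\theta^{[t]}}(S).\tag{1}$$

### 3.2 Measuring Complementarity

Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

**Definition 1.** Open each edge $ij$ independently with probability $1-e^{-2\theta_{ij}^+}$, and let $C_i$ be the open component containing $i$. The *reach of complementarity* is $\chi(\theta)=\max_i\mathbb E|C_i|$.

Neither the diagonal nor the negative edges affect $\chi(\theta)$. It equals 1 when there are no positive edges. It is at most $g$ when positive edges, of any strength, occur only within disjoint groups of at most $g$ products. If $2\sum_{j\ne i}\theta_{ij}^+\le\kappa<1$ for every $i$, summing over paths gives $\chi(\theta)\le1/(1-\kappa)$.

In Section 5 we also use the largest utility gain from adding one product to a basket,

$$b(\theta)=\max_i\Bigl(\theta_{ii}+2\sum_{j\ne i}\theta_{ij}^+\Bigr).$$

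## 4 Removing Light Edges

### 4.1 Impact on the Optimal Profit

**Theorem 1.** *For all models $\theta$ and $\varphi$, all margins and all portfolios $P$,*

$$V_\theta(P)\ \ge\ e^{-\chi(\theta)\|\theta-\varphi\|}\,V_\varphi(P).$$

The proof is in Appendix A. Deleting edges cannot increase $\chi$. So if $\varphi$ is obtained from $\theta$ by deleting edges and $\|\theta-\varphi\|\le d$, the two optimal profits agree within a factor $e^{\chi(\theta)d}$, whatever the value of $n$. Substitution can make the profit of a fixed assortment jump, but on its own it cannot make the optimal profit jump.

**Remark 1.** The exponent cannot be improved. Take $g$ products with unit margins and $U_\varphi(X)=-L|X|(g-|X|)-M|X|$, and obtain $\theta$ by lowering the diagonal by $d$. As $L\to\infty$ and then $M\to\infty$, we have $\chi(\theta)\to g$ and $V_\theta(\mathcal N)/V_\varphi(\mathcal N)\to e^{-gd}$.

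### 4.2 Impact on the Assortment Decision

Theorem 1 might suggest that one can simply optimize the pruned model. The next result, proved in Appendix B, shows otherwise.

**Proposition 1.** *Fix $0<d\le1$. For all large even $n$, there are margins in $\{1/2,1\}$ and a model $\theta$ without positive edges with the following property. Deleting the edges of smallest absolute weight gives a model $\varphi$ with $\|\theta-\varphi\|\le d$, and every assortment $S$ that is optimal for $\varphi$ satisfies $R_\theta(S)\le0.51\,V_\theta(\mathcal N)$.*

In this example, optimization drives the assortment to the boundary between a profitable phase and an unprofitable one. A surcharge penalizes profitable baskets, so it favors assortments whose profitable phase wins with room to spare.

**Theorem 2.** *Let the margins lie in $[\rho,1]$ with $\rho>0$. Let $\varphi$ be a model, put $\chi=\chi(\varphi)$ and $\delta=d/\rho$, and suppose that $0<8\chi\delta\le1$. Let $\hat S\subseteq P$ be optimal for $\varphi^{[s]}$, where $s=\sqrt{2\delta/\chi}-\delta$. Then every model $\theta$ with $\|\theta-\varphi\|\le d$ satisfies*

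$$R_\theta(\hat S)\ \ge\ \bigl(1-\sqrt{8\chi\delta}\,\bigr)\,V_\theta(P).$$

The proof is in Appendix C. The assortment $\hat S$ is computed without knowing $\theta$, so the guarantee covers estimation error as well as pruning.

### 4.3 Planar Product Networks

The argument behind Theorem 1 also bounds the cost of withdrawing products in order to break up the network. This gives the following algorithmic result (see Appendix D).

**Proposition 2.** *Fix $\chi\ge1$ and $0<\varepsilon<1$. Suppose that $G(\theta)$ is planar, $\chi(\theta)\le\chi$, and all $e^{\theta_{ij}}$ and $r_i$ are rationals given in binary. An assortment with profit at least $(1-\varepsilon)V_\theta(\mathcal N)$ can be found in deterministic polynomial time.*

No bound on the degrees or on the strength of substitution is needed.

## 5 The Number of Edges Required

### 5.1 Problem Definition and Main Results

**Definition 2.** A model $\varphi$ is an *$\varepsilon$-sparsifier* of $\theta$ if $G(\varphi)$ is a subgraph of $G(\theta)$ and $|V_\varphi(P)-V_\theta(P)|\le\varepsilon n$ for all $P\subseteq\mathcal N$ and all $r\in[0,1]^n$.

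The diagonal and the retained edges may be refitted freely. The same sparsifier must remain valid when margins change or products become unavailable.

**Definition 3.** A matching in a graph is *induced* if its endpoints span no other edge. Let $\mathrm{RS}(n,\gamma)$ be the largest number of edges in an $n$-vertex graph whose edges can be partitioned into induced matchings of size $\lceil\gamma n\rceil$.

For fixed $0<\gamma<1/4$, it is known that

$$n^{1+\Omega(1/\log\log n)}\le \mathrm{RS}(n,\gamma)=o(n^2).$$

The upper bound is due to Ruzsa and Szemerédi (1978), and the lower bound comes from the construction of Fischer et al. (2002). See Fox et al. (2017) for both.

**Theorem 3.** *Let $\chi\ge1$, $b\ge0$ and $0<\varepsilon\le1$. There are $c,\gamma>0$, with $c$ and $1/\gamma$ bounded by polynomials in $\chi$, $b$ and $1/\varepsilon$, such that the following holds. Every model with $\chi(\theta)\le\chi$ and $b(\theta)\le b$ has an $\varepsilon$-sparsifier $\varphi$ with at most $c\cdot\mathrm{RS}(n,\gamma)$ edges. Moreover, let $s=\varepsilon/(4\chi)$. For all $P$ and $r$, every $\hat S\subseteq P$ that is optimal for $\varphi^{[s]}$ satisfies*

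$$R_\theta(\hat S)\ge V_\theta(P)-\varepsilon n.$$

The proof (Appendix E) first constructs a sparse model whose log-partition functions are accurate to within a small multiple of $n$. Profit is a derivative of the log-partition function, and such an approximation does not control derivatives. It does control finite differences, and Theorem 1 shows that these suffice once we maximize over assortments.

**Remark 2.** Theorem 3 is an existence result. For fixed $\chi$, $b$ and $\varepsilon$, Appendix E also gives a randomized polynomial-time construction with $o(n^2)$ edges, and with $O(n)$ edges if the negative edges have total absolute weight $O(n)$. Theorems 1–3 hold with the same proofs when the feasible assortments form any family closed under taking subsets, such as under a capacity constraint.

The function $\mathrm{RS}$ cannot be avoided, even when all interactions are mild and equal (see Appendix F).

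**Theorem 4.** *Let $0<\varepsilon\le1/100$. For every $n$, there is a model with zero diagonal and all edge weights equal to $-\frac12\log5$ whose $\varepsilon$-sparsifiers all have at least $\frac12\mathrm{RS}(n,24\varepsilon)$ edges.*

This model has $\chi(\theta)=1$ and $b(\theta)=0$. In particular, $n\operatorname{polylog}n$ edges, which suffice to preserve the cuts of a graph, do not suffice to preserve optimal profits.

### 5.2 Limits of Sparsification

Theorem 3 concerns optimal profits only, and it assumes that $\chi$ is bounded. Appendix G shows that neither restriction can be dropped.

**Proposition 3.** *Let $n$ be a sufficiently large multiple of four.*

*(a) There are margins and a model with $\chi(\theta)=1$ and $b(\theta)=0$ such that the following holds. If $G(\varphi)\subseteq G(\theta)$ and $|R_\varphi(S)-R_\theta(S)|\le n/250$ for every $S$, then $\varphi$ has at least $n^2/16$ edges.*

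*(b) There is a model with $b(\theta)\le30$ and $\max_i\sum_{j\ne i}\theta_{ij}^+\le20$ whose $\frac1{20}$-sparsifiers all have at least $n^2/16$ edges.*

## 6 Conclusions and Future Work

When complementarity has bounded reach, the optimal profit is stable under any pattern of substitution, and a surcharge turns this stability into a guarantee for the assortment actually offered. If marginal utilities are also bounded above, all but $o(n^2)$ edges can be discarded, and the worst-case number that must remain is governed by Ruzsa–Szemerédi graphs.

Several questions remain. We do not know how to attain the bound of Theorem 3 in polynomial time. Its constants are large, and its additive error is informative only when the optimal profit is of order $n$, whereas the guarantees of Section 4 are multiplicative. It would also be useful to remove the dependence on $\rho$ from Theorem 2 and to test the surcharge on sales data.

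## Appendix A. Proof of Theorem 1

We prove a stronger statement, which also allows a set $Q$ of products to be withdrawn. The clusters $C_i$ are those of $\theta$.

**Lemma 1.** *Let $\|\theta-\varphi\|\le d$ and $S,Q\subseteq\mathcal N$. There is a random assortment $T\subseteq S\setminus Q$ such that*

$$\mathbb E\,R_\theta(T)\ \ge\ \sum_{i\in S}r_i\;p_\varphi(i\in X\mid S)\;\mathbb E\bigl[e^{-d|C_i|}\,\mathbf 1\{C_i\cap Q=\emptyset\}\bigr].$$

*Proof of Lemma 1.* Let $x_i=\mathbf 1\{i\in X\}$. The difference $U_\varphi-U_\theta$ is a sum of terms $cx_i$ and $cx_ix_j$. Rewrite each term of the second kind with $c<0$ as $-|c|x_i+|c|x_i(1-x_j)$. Collecting the negative linear terms gives, for $X\subseteq S$,

$$U_\varphi(X)=U_\theta(X)-\ell(X)+\sum_a c_a\mathbf 1_a(X),$$

with all $\ell_i\ge0$ and $c_a>0$. Each *test* $a$ is an event of the form $\{x_i=1\}$, $\{x_i=x_j=1\}$ or $\{x_i=1,x_j=0\}$. For each $j$, the coefficients of the tests requiring $x_j=1$ sum to at most $d$.

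Draw $X\sim p_\varphi(\cdot\mid S)$, activate each test $a$ with probability $1-e^{-c_a}$, and run the percolation of Definition 1, all independently. Define:

- $F$, the set of active tests that $X$ satisfies;
- $D_0$, the set $X\cap Q$ together with all $j$ for which some test in $F$ requires $x_j=1$;
- $D\supseteq D_0$, the set of products joined to $D_0$ by an open path inside $X$;
- $Y=X\setminus D$.

The probability of a pair $(X,F)$ is proportional to

$$e^{U_\varphi(X)}\prod_{a\in F}(1-e^{-c_a})\mathbf 1_a(X)\prod_{a\notin F}e^{-c_a\mathbf 1_a(X)}=e^{U_\theta(X)-\ell(X)}\prod_{a\in F}(e^{c_a}-1)\mathbf 1_a(X).$$

Fix a value of $(F,D)$ that has positive probability. It determines $D_0$, since $X\cap Q=D\cap Q$. Let $S'$ consist of the products of $S\setminus(Q\cup D)$ that appear in no test of $F$. The baskets compatible with $(F,D)$ are exactly the sets $D\cup Y$ with $Y\subseteq S'$.

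For such a basket, the percolation produces $D$ precisely when two independent events occur. First, all of $D$ is joined to $D_0$ by open paths inside $D$, which does not depend on $Y$. Second, all edges between $D$ and $Y$ are closed, which has probability $\prod_{i\in D,\,j\in Y}e^{-2\theta_{ij}^+}$. Since

$$U_\theta(D\cup Y)=U_\theta(D)+U_\theta(Y)+2\sum_{i\in D,\,j\in Y}\theta_{ij},$$

we obtain

$$\Pr(Y\mid F,D)\propto e^{U_\theta(Y)-\ell'(Y)},\qquad \ell'_j=\ell_j+2\sum_{i\in D}\theta_{ij}^-\ \ge0.$$

Now form $T$ by adding each $j\in S'\setminus Y$ to $Y$ independently with probability $e^{-\ell'_j}$. Then

$$\Pr(Y,T\mid F,D)\propto e^{U_\theta(Y)}\,\mathbf 1\{Y\subseteq T\}\prod_{j\in T}e^{-\ell'_j}\prod_{j\in S'\setminus T}(1-e^{-\ell'_j}).$$

Given $(F,D,T)$, the basket $Y$ therefore has law $p_\theta(\cdot\mid T)$. It follows that $\mathbb E R_\theta(T)=\mathbb E\,r(Y)$.

Finally, a product $i\in X$ lies in $Y$ whenever $C_i$ misses $Q$ and no active test requires $x_j=1$ for any $j\in C_i$. These conditions are independent of $X$. Given $C_i$, the second has probability at least $e^{-d|C_i|}$. Summing over $i$ proves the lemma. ∎

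*Proof of Theorem 1.* Apply Lemma 1 with $d=\|\theta-\varphi\|$, $Q=\emptyset$ and $S\subseteq P$ optimal for $\varphi$. We have $V_\theta(P)\ge\mathbb ER_\theta(T)$, and Jensen's inequality gives $\mathbb E e^{-d|C_i|}\ge e^{-d\chi(\theta)}$. ∎

## Appendix B. Proof of Proposition 1

Take blocks $B_1$ and $B_2$ of size $a=n/2$, with margins $1$ and $1/2$ respectively. Set $\theta_{ii}=10$, $\theta_{ij}=-10/a$ between the blocks, and $\theta_{ij}=-d/(2a)$ inside $B_1$. There are no other edges. The model $\varphi$ omits the edges inside $B_1$.

Put $\alpha_k=|S\cap B_k|/a$ and $y_k=|X\cap B_k|/a$, and let $h$ be the binary entropy in nats. Under $\varphi$, the baskets with a given $y$ have total weight $\exp(a\Phi_\alpha(y)+O(\log a))$, where

$$\Phi_\alpha(y)=\sum_{k=1}^2\alpha_kh(y_k/\alpha_k)+10(y_1+y_2)-20y_1y_2.$$

This function extends continuously to the compact set $0\le y_k\le\alpha_k\le1$. Hence, if $a\to\infty$ and the offered fractions converge to $\alpha$, then $y$ concentrates on the maximizers of $\Phi_\alpha$. With $f(z)=1/(1+e^{20z-10})$, every maximizer satisfies

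$$y_1=\alpha_1f(y_2),\qquad y_2=\alpha_2f(y_1).\tag{2}$$

*The two phases.* With $g(z)=h(z)-10z(1-z)$,

$$\Phi_{(1,1)}(y)=g(y_1)+g(y_2)-10(y_1+y_2-1)^2+10.$$

The function $g$ is symmetric about $1/2$ and has a local minimum there. Its second derivative has exactly two zeros, and $g'(10^{-4})<0<g'(0^+)$. So its maximizers are $z_0$ and $1-z_0$ for some $0<z_0<10^{-4}$. The maximizers of $\Phi_{(1,1)}$ are therefore $y^*=(1-z_0,z_0)$ and $(z_0,1-z_0)$.

For $z_0<\beta<1$, the difference $\Phi_{(1,\beta)}-\Phi_{(1,1)}$ is a strictly decreasing function of $y_2$ alone. Comparison with $y^*$ shows that every maximizer of $\Phi_{(1,\beta)}$ has $y_2\le z_0$. These maximizers thus tend to $y^*$ as $\beta\to1$, and $\liminf V_\varphi(\mathcal N)/a\ge1-z_0/2$.

*Optimal assortments for $\varphi$.* Let $\alpha$ be a limit point of their offered fractions. Some solution of (2) must satisfy $y_1+y_2/2\ge1-z_0/2$. This gives, in turn,

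$$y_1>0.49,\qquad y_2\le f(0.49)<0.55,\qquad y_1>0.72,\qquad y_2\le f(0.72)<0.28.$$

On $[0,0.28]$ and $[0.72,1]$ we have $|f'|<1/2$. So the upper bounds $y_1+f(y_1)/2$ and $f(y_2)+y_2/2$ on $y_1+y_2/2$ are strictly increasing on the relevant intervals. Both equal $1-z_0/2$ at $y^*$, which forces $y_1\ge1-z_0$ and $y_2\ge z_0$. Since $f$ is decreasing and exchanges $z_0$ and $1-z_0$, equation (2) now forces $\alpha=(1,1)$.

*Their profit under $\theta$.* Under $\theta$, the vector $y$ concentrates on the maximizers of $\Phi_{(1,1)}(y)-dy_1^2/2$. Comparison with $(z_0,1-z_0)$ shows that these have $y_1\le z_0$. The profit is thus at most $(1/2+z_0+o(1))a$. If $B_1$ is offered alone, each product has conditional log-odds of purchase at least 9, so $V_\theta(\mathcal N)\ge0.999a$. The ratio is eventually below $0.51$. ∎

## Appendix C. Proof of Theorem 2

Put $\sigma=s+\delta=\sqrt{2\delta/\chi}$. The hypothesis gives $s\ge\delta$. For every basket, $|U_\theta(X)-U_\varphi(X)|\le d|X|\le\delta r(X)$. Hence $A_\theta\ge A_{\varphi^{[\delta]}}$ and $A_{\theta^{[\sigma]}}\le A_{\varphi^{[s]}}$. Applying (1) twice,

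$$\sigma R_\theta(\hat S)\ \ge\ A_\theta(\hat S)-A_{\theta^{[\sigma]}}(\hat S)\ \ge\ A_{\varphi^{[\delta]}}(\hat S)-A_{\varphi^{[s]}}(\hat S)\ \ge\ (\sigma-2\delta)\,V_{\varphi^{[s]}}(P).$$

Since $\|\varphi^{[s]}-\theta\|\le s+d\le\sigma$, Theorem 1 gives $V_{\varphi^{[s]}}(P)\ge e^{-\chi\sigma}V_\theta(P)$. Finally,

$$(1-2\delta/\sigma)e^{-\chi\sigma}\ \ge\ 1-2\delta/\sigma-\chi\sigma\ =\ 1-\sqrt{8\chi\delta}.\qquad∎$$

## Appendix D. Proof of Proposition 2

Let $k=\lceil2\chi/\varepsilon\rceil$. Run a breadth-first search in each component, and let $Q_m$ contain the products whose depth is $m$ modulo $k$. A cluster $C_i$ meets at most $|C_i|$ of these $k$ sets. Apply Lemma 1 with $\varphi=\theta$, $d=0$, an optimal $S$ and $Q=Q_m$, and average over $m$. For some $m$,

$$V_\theta(\mathcal N\setminus Q_m)\ge(1-\chi/k)V_\theta(\mathcal N)\ge(1-\varepsilon/2)V_\theta(\mathcal N).$$

Deleting every $k$th layer of a planar graph leaves a graph of treewidth $O(k)$, and such a decomposition can be found in polynomial time (Baker, 1994; Bodlaender, 1998). It remains to solve each of these $k$ instances within a factor $1-\varepsilon/2$.

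Take a nice tree decomposition with $M$ nodes and empty root and leaf bags. At a node with bag $B$, let $W$ be the set of products already forgotten. The *table* of $S\subseteq W$ lists, for each $Y\subseteq B$,

$$Z(Y)=\sum_{X\subseteq S}e^{U_\theta(X\cup Y)-U_\theta(Y)},\qquad N(Y)=\sum_{X\subseteq S}r(X)\,e^{U_\theta(X\cup Y)-U_\theta(Y)}.$$

At a leaf, $(Z,N)=(1,0)$. Introducing a product, or forgetting one that is not offered, copies entries. Forgetting an offered product $v$ gives

$$Z(Y)+\lambda Z(Y\cup\{v\})\quad\text{and}\quad N(Y)+\lambda\bigl(N(Y\cup\{v\})+r_vZ(Y\cup\{v\})\bigr),$$

where $\lambda=e^{U_\theta(Y\cup\{v\})-U_\theta(Y)}$. A join gives $Z_1Z_2$ and $N_1Z_2+Z_1N_2$.

At each node, generate all candidates from those retained at the children. Classify each table entry by a geometric grid of ratio $e^{\varepsilon/(4M)}$, with a separate class for zero. Retain one assortment, with its exact table, for each vector of classes. Entries have polynomial bit length and tables have constant dimension, so polynomially many assortments are retained.

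The updates have nonnegative coefficients and are linear in each child's table. By induction, at a node with $j$ nodes in its subtree, some retained table is entrywise within a factor $e^{j\varepsilon/(4M)}$ of the table of an optimal assortment restricted to $W$. At the root the profit is $N/Z$, so we lose at most a factor $e^{-\varepsilon/2}\ge1-\varepsilon/2$. We return the best assortment over all $m$. ∎

## Appendix E. Proof of Theorem 3

For edge weights $w$, let $w(X)$ be the total weight of the edges inside $X$. We first prove two auxiliary lemmas.

**Lemma 2.** *Let $w\ge0$, $0<\gamma\le1\le K$ and $\eta=\gamma^2/(6K)$. There are nonnegative integer multiples $\tilde w_e$ of $\eta$, equal to zero where $w_e=0$, such that*

$$|\min(w(X),Kn)-\min(\tilde w(X),Kn)|\le\gamma n\qquad\text{for all }X\subseteq\mathcal N.$$

*Proof of Lemma 2.* Round each weight independently to an adjacent multiple of $\eta$, preserving its mean. Then $\tilde w(X)/\eta$ is a sum of independent Bernoulli variables, some of them constant, with total mean $\mu=w(X)/\eta$.

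If $w(X)\le Kn$, put $z=\gamma n/\eta$. The Chernoff bound gives failure probability at most $2\exp(-z^2/(2\mu+z))\le2e^{-2n}$. If $w(X)>Kn$, failure requires $\tilde w(X)<(1-\gamma/K)w(X)$. This has probability at most $\exp(-\gamma^2\mu/(2K^2))\le e^{-3n}$. The union bound over all $X$ is at most $2^{n+1}e^{-2n}<1$. ∎

**Lemma 3** (after Goel et al., 2012)**.** *Let $q=\lceil\gamma n\rceil$. Every $n$-vertex graph $G$ has a subgraph $H$ with at most $8\,\mathrm{RS}(n,\gamma)/\gamma$ edges such that every vertex set spanning a matching of size $3q$ in $G$ spans at least $q$ edges of $H$.*

*Proof of Lemma 3.* Let $\mathcal M$ be the set of matchings of size $2q$ in $G$. If it is empty, take $H$ empty. Otherwise, say that an edge of $G$ *hits* $M\in\mathcal M$ if both its endpoints are vertices of $M$. By the minimax theorem, there is $\pi>0$ for which both of the following exist:

- a random edge that hits each fixed $M$ with probability at least $\pi$;
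- a random $M$ that is hit by each fixed edge with probability at most $\pi$.

Draw $m=\lceil1/(4\pi)\rceil$ independent copies of the random matching. Call an edge of one copy *private* if it hits no other copy. Each edge fails to be private with probability at most $(m-1)\pi\le1/4$. In some outcome, therefore, at most $qm/2$ of the $2qm$ edges fail, and at least $m/2$ copies have $q$ or more private edges. Select $q$ private edges from each such copy. The selected matchings are edge-disjoint and induced in their union. Hence the integer $\tau=\mathrm{RS}(n,\gamma)/q$ satisfies $\tau\ge m/2\ge1/(8\pi)$.

Let $H$ consist of $8n\tau$ independent copies of the random edge. Then $|H|\le8\,\mathrm{RS}(n,\gamma)/\gamma$, and a given matching is missed with probability at most $e^{-n}$. Being hit depends only on the vertex set, and there are at most $2^n$ vertex sets. So some outcome $H$ hits every member of $\mathcal M$.

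Suppose that $X$ spans a matching of size $3q$ but fewer than $q$ edges of $H$. Delete one endpoint of each of those edges. What remains spans a matching of size $2q$ and no edge of $H$, a contradiction. ∎

*Proof of Theorem 3.* Choose $\gamma\le1/12$, with $1/\gamma$ polynomial in $\chi$, $b$ and $1/\varepsilon$, such that

$$12\gamma\bigl(b+2+\log(1/\gamma)\bigr)\le\varepsilon^2/(32\chi).$$

We first construct $\varphi$, with the same diagonal as $\theta$, such that

$$|A_{\theta^{[t]}}(S)-A_{\varphi^{[t]}}(S)|\le\frac{\varepsilon^2n}{32\chi}\qquad\text{for all }S,\ r\text{ and }|t|\le1.\tag{3}$$

If $\gamma n\le1$, then $\mathrm{RS}(n,\gamma)=\binom n2$ and we take $\varphi=\theta$. Otherwise, put

$$K=b+\chi+2,\qquad \eta=\gamma^2/(6K),\qquad q=\lceil\gamma n\rceil\le2\gamma n,$$

and let $J_e=2\theta_e^+$ and $w_e=2\theta_e^-$ for each edge $e$. The construction will depend only on $J$ and $w$. To analyze it, fix $S$, $r$ and $t$, and define, for edge weights $v\ge0$,

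$$u(X)=\sum_{i\in X}(\theta_{ii}-tr_i)+J(X),\qquad Z(v)=\sum_{X\subseteq S}e^{u(X)-v(X)}.$$

Thus $\log Z(w)=A_{\theta^{[t]}}(S)$. We have $u(\emptyset)=0$, and adding a product raises $u$ by at most $b+1$. Consequently,

$$\sum_{X\subseteq S}e^{u(X)-Kn}\le 2^ne^{-n}\le1\le Z(v).\tag{4}$$

*Step 1: rounding the negative edges.* Let $\tilde w$ be given by Lemma 2. By (4), replacing $v(X)$ with $\min(v(X),Kn)$ multiplies $Z(v)$ by a factor between 1 and 2. Hence

$$|\log Z(w)-\log Z(\tilde w)|\le\gamma n+\log2.$$

*Step 2: thinning the negative edges.* Start from $w'=0$ and perform $k=\lceil K/(\gamma\eta)\rceil$ rounds. In each round, apply Lemma 3 to the residual graph $\{e:w'_e<\tilde w_e\}$, and add $\eta$ to $w'_e$ for each $e\in H$. Throughout, $w'\le\tilde w$. The final residual graph $G^*$ is contained in all the earlier ones.

If $X$ spans a matching of size $3q$ in $G^*$, each round added at least $q\eta$ to $w'(X)$, so $w'(X)\ge Kn$. By (4), these baskets together contribute at most 1 to $Z(w')$.

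For any other $X$, delete the endpoints of a maximal matching of $G^*[X]$. This removes at most $6q$ products and leaves a set $Y$ spanning no edge of $G^*$. Therefore

$$\tilde w(Y)=w'(Y)\le w'(X),\qquad u(X)\le u(Y)+6q(b+1).$$

Since $6q\le n$, each $Y$ arises from at most $\sum_{j\le6q}\binom nj\le(en/(6q))^{6q}\le\gamma^{-6q}$ baskets. It follows that

$$Z(\tilde w)\le Z(w')\le1+e^{6q(b+1+\log(1/\gamma))}Z(\tilde w).$$

As $Z(\tilde w)\ge1$, this step changes $\log Z$ by at most $\log2+12\gamma n(b+1+\log(1/\gamma))$.

*Step 3: the positive edges.* For each $i$, we have $\sum_{j\ne i}(1-e^{-J_{ij}})\le\mathbb E|C_i|\le\chi$. Since $\min(z,1)\le2(1-e^{-z})$ for $z\ge0$, this gives $\sum_e\min(J_e,1)\le\chi n$. Keep the at most $\chi n$ edges with $J_e\ge1$ unchanged, and apply Lemma 2 to the others. Their total weight is at most $\chi n<(K-\gamma)n$, so neither truncation in the lemma is active. The resulting weights $\tilde J$ satisfy $|\tilde J(X)-J(X)|\le\gamma n$ for every $X$, and they use at most $\chi n+Kn/\eta$ edges.

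Set $\varphi_e=(\tilde J_e-w'_e)/2$. Since $\gamma n>1$, the errors from the three steps sum to at most $12\gamma n(b+2+\log(1/\gamma))$, which proves (3). A single matching shows that $\mathrm{RS}(n,\gamma)\ge\gamma n$. The number of edges of $\varphi$ is therefore at most

$$\frac{8k}{\gamma}\mathrm{RS}(n,\gamma)+\chi n+\frac{Kn}\eta\ \le\ 64K^2\gamma^{-4}\,\mathrm{RS}(n,\gamma).$$

*Step 4: from partition functions to profits.* Recall that $s=\varepsilon/(4\chi)$. For $t\in\{-s,0,s\}$ and every $S$, inequalities (1) and (3) give

$$R_{\theta^{[t]}}(S)\ge R_{\varphi^{[t+s]}}(S)-\frac{\varepsilon n}4,\qquad R_{\varphi^{[t]}}(S)\ge R_{\theta^{[t+s]}}(S)-\frac{\varepsilon n}4.\tag{5}$$

Fix $P$ and omit it from the notation. All optimal profits are at most $n$, so Theorem 1 gives $|V_{\theta^{[t]}}-V_\theta|\le\chi|t|n$ for every $t$. Maximizing in (5) yields

$$V_{\theta^{[s]}}-\varepsilon n/4\ \le\ V_\varphi\ \le\ V_{\theta^{[-s]}}+\varepsilon n/4,$$

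and hence $|V_\varphi-V_\theta|\le\varepsilon n/2$. Likewise,

$$R_\theta(\hat S)\ \ge\ V_{\varphi^{[s]}}-\varepsilon n/4\ \ge\ V_{\theta^{[2s]}}-\varepsilon n/2\ \ge\ V_\theta-\varepsilon n.\qquad∎$$

*The constructions in Remark 2.* Only Lemma 3 lacks an efficient implementation. Assadi et al. (2023, Theorem 1) give a randomized polynomial-time algorithm that finds a subgraph $H\subseteq G$ with $n^2/(\log^*n)^{\Omega(1)}$ edges and the following property. Between any two disjoint vertex sets, the maximum matching in $H$ is smaller than that in $G$ by at most $n/(\log^*n)^{\Omega(1)}$. For large $n$, this subgraph has the covering property of Lemma 3, and Step 2 uses it a constant number of times. If $w(\mathcal N)=O(n)$, we instead skip Step 2, since Step 1 leaves at most $w(\mathcal N)/\eta$ edges in expectation.

## Appendix F. Proof of Theorem 4

Let $G(\theta)$ attain $\mathrm{RS}(n,24\varepsilon)$, and take unit margins. An isolated product earns $1/2$. Two adjacent products offered on their own earn $(2+2/5)/(3+1/5)=3/4$.

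Suppose that an $\varepsilon$-sparsifier $\varphi$ omits $m$ edges of one of the induced matchings. Put one endpoint of each omitted edge in $P_1$ and the other in $P_2$. Since the matching is induced,

$$V_\theta(P_1)=V_\theta(P_2)=m/2,\qquad V_\theta(P_1\cup P_2)=3m/4.$$

The set $P_1\cup P_2$ spans no edge of $G(\varphi)$, so $V_\varphi(P_1\cup P_2)=V_\varphi(P_1)+V_\varphi(P_2)$. Comparing the three values gives $m/4\le3\varepsilon n$, that is, $m\le12\varepsilon n$. Thus $\varphi$ keeps at least half of every matching. ∎

## Appendix G. Proof of Proposition 3

Both parts use four blocks $B_1,B_2,I_1,I_2$ of size $a=n/4$. We show that every edge $ij$ with $i\in I_1$ and $j\in I_2$ must be kept.

*(a)* Take a zero diagonal, and put weight $-L$ on all pairs in $B_1\times B_2$, $B_2\times I_1$ and $I_1\times I_2$. The margins are 1 on $B_1$ and 0 elsewhere. As $L\to\infty$, the basket becomes a uniformly random independent subset of the assortment.

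Let $S=B_1\cup B_2\cup\{i\}$. Among its independent subsets, $2\cdot2^a$ avoid $B_2$ and have mean profit $a/2$, while $2^a-1$ meet $B_2$ and have profit zero. For $S\cup\{j\}$, the corresponding counts are $3\cdot2^a$ and $2(2^a-1)$. So, with $L$ large enough in terms of $a$,

$$R_\theta(S)-R_\theta(S\cup\{j\})=\Bigl(\frac23-\frac35+o(1)\Bigr)\frac a2=\frac{n}{120}+o(n).$$

If $\varphi$ omits $ij$, then $j$ is isolated in $S\cup\{j\}$ and has zero margin, so the two profits under $\varphi$ are equal. For large $n$, one of them is in error by more than $n/250$.

*(b)* Let the diagonal be $-10$ on $B_1\cup B_2$ and 0 elsewhere. For $k=1,2$, put weight $10/a$ on all pairs inside $B_k$ and on all pairs in $B_k\times I_k$. Put weight $-15$ on $I_1\times I_2$. The margins are 1 on $B_1\cup B_2$ and 0 elsewhere. With $y_k=|X\cap B_k|/a$,

$$U_\theta(X)=\sum_{k=1}^2\Bigl(-10a\,y_k(1-y_k)-10y_k+20y_k|X\cap I_k|\Bigr)-30\,|X\cap I_1|\,|X\cap I_2|.$$

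The weights $\binom a{ay}e^{-10ay(1-y)}$ are symmetric about $y=1/2$ and sum to at least 1. The range $0.1<y<0.9$ carries weight at most $2^ae^{-0.9a}=o(1)$.

Offering $B_1$ multiplies these weights by $e^{-10y}$, so $\Pr(y\ge0.9)\le e^{-8}$ and $R_\theta(B_1)\le0.11a$ for large $a$. A portfolio without negative edges is optimally offered in full (Vasilyev et al., 2025, Theorem 2), so $V_\theta(B_1)\le0.11a$. Offering $B_1\cup\{i\}$ multiplies the weights by $e^{-10y}+e^{10y}$. Then $\Pr(y\le0.1)\le4e^{-9}$, and $V_\theta(B_1\cup\{i\})\ge0.89a$ for large $a$. The same bounds hold for $B_2$ and $j$.

Let $P_1=B_1\cup\{i\}$ and $P_2=B_2\cup\{j\}$, and take any $S\subseteq P_1\cup P_2$. Both $i$ and $j$ are bought with probability at most $e^{20-30}$. Given any other value of $X\cap\{i,j\}$, the purchases from at least one block $B_k$ have law $p_\theta(\cdot\mid S\cap B_k)$. Hence $R_\theta(S)\le1.11a+2ae^{-10}\le1.12a$, and

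$$V_\theta(P_1)+V_\theta(P_2)-V_\theta(P_1\cup P_2)\ge0.66a>3n/20.$$

If $\varphi$ omits $ij$, the same expression for $\varphi$ is zero. One of the three values is then in error by more than $n/20$. ∎

## References

Assadi, S., Behnezhad, S., Khanna, S., and Li, H. (2023). On regularity lemma and barriers in streaming and dynamic matching. *STOC*. arXiv:2207.09354.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41.

Basu, A., Brakensiek, J., and Putterman, A. (2026). Many Hamiltonians are sparsifiable. arXiv:2605.02211.

Benczúr, A. A. and Karger, D. R. (1996). Approximating s-t minimum cuts in Õ(n²) time. *STOC*.

Bodlaender, H. L. (1998). A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, 209.

Chen, X., Feng, W., Yin, Y., and Zhang, X. (2021). Rapid mixing of Glauber dynamics via spectral independence for all degrees. *FOCS*.

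Chen, X., Li, J., Li, M., Zhao, T., and Zhou, Y. (2022). Assortment optimization under the multivariate MNL model. arXiv:2209.15220.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38.

Feng, W., Guo, H., and Zhang, Y. (2026). An Õ(n²)-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197.

Filtser, A. and Krauthgamer, R. (2017). Sparsification of two-variable valued constraint satisfaction problems. *SIAM Journal on Discrete Mathematics*, 31.

Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., and Samorodnitsky, A. (2002). Monotonicity testing over general poset domains. *STOC*.

Fortuin, C. M. and Kasteleyn, P. W. (1972). On the random-cluster model I. *Physica*, 57.

Fox, J., Huang, H., and Sudakov, B. (2017). On graphs decomposable into induced matchings of linear sizes. *Bulletin of the London Mathematical Society*, 49.

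Goel, A., Kapralov, M., and Khanna, S. (2012). On the communication and streaming complexity of maximum bipartite matching. *SODA*.

Goldberg, L. A., Jerrum, M., and McQuillan, C. (2015). Approximating the partition function of planar two-state spin systems. *Journal of Computer and System Sciences*, 81.

He, T., Wu, Z., and Zhang, Y. (2026). Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.

Jasin, S., Lyu, C., Najafi, S., and Zhang, H. (2024). Assortment optimization with multi-item basket purchase under multivariate MNL model. *Manufacturing & Service Operations Management*, 26.

Lu, M., Han, Y., Zhong, H., Zhou, Z., and Blanchet, J. (2026). Robust assortment optimization from observational data. arXiv:2602.10696.

Mauá, D. D., de Campos, C. P., and Zaffalon, M. (2012). Solving limited memory influence diagrams. *Journal of Artificial Intelligence Research*, 44.

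Nagamochi, H. and Ibaraki, T. (1992). A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica*, 7.

Rusmevichientong, P. and Topaloglu, H. (2012). Robust assortment optimization in revenue management under the multinomial logit choice model. *Operations Research*, 60.

Ruzsa, I. Z. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18.

Tulabandhula, T., Sinha, D., Karra, S. R., and Patidar, P. (2023). Multi-purchase behavior: Modeling, estimation, and optimization. *Manufacturing & Service Operations Management*, 25.

Vasilyev, A., Maier, S., and Seifert, R. W. (2025). Assortment optimization given basket shopping behavior using the Ising model. arXiv:2502.16260.
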